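# Learning invariant subspaces by maximizing covariance scores: the width law for non-reversible dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Representations of stochastic dynamical systems are commonly learned by maximizing a function of the time-lagged covariances of $m$ features. For reversible dynamics this recovers the leading invariant subspace of the transfer operator. For non-reversible dynamics, the standard scores recover singular subspaces instead. We determine, at the population level, the best accuracy that any lag-one covariance score can reach.

Consider stationary processes with an $r$-dimensional invariant subspace that is separated from its orthogonal complement in numerical range, by a small fixed gap and within an angle $\alpha\in(0,\pi/2)$. We prove that the smallest worst-case error of a lag-one score is $\tan(\alpha/2)^{m/r}$, up to factors polynomial in $m$. The lower bound holds for arbitrary, even discontinuous, scores, and already for linear Gaussian systems of finite dimension depending on $m$. A weaker exponential lower bound holds for any finite number of lags. Hence no covariance score with finitely many features and lags is exact on this class, however small $\alpha$ is. The upper bound needs neither compactness nor decay of singular values. A plain sum of partial traces also achieves an exponential rate, which need not be the optimal one.

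## 1 Introduction

The transfer operator of a Markov process describes how expectations of observables evolve. Its leading invariant subspace is the natural reduced representation of the process: the dynamics on it is linear and closed, and it carries the slow modes. If the process is reversible, the operator is self-adjoint and this subspace maximizes a partial trace. The partial trace depends only on covariances of the features at two times, so it can be estimated from data and used to train a neural network.

Without reversibility this argument fails. Kostic et al. (2024) identify the leading invariant subspace as the goal of representation learning, and introduce DPNets to approach it. In discrete time their score is maximized by singular functions, whose span is in general not invariant. In continuous time their guarantee requires a self-adjoint generator.

This leaves a basic question. Could a better score, perhaps with auxiliary networks or more lags, have the invariant subspace itself as its maximizer? If not, how close can a score come? We answer both questions for covariance scores, under a separation condition that extends the eigenvalue gap of the reversible theory. No such score is exact. With one lag, each additional group of $r$ features reduces the best possible error, asymptotically, by the factor $\tan(\alpha/2)$, where the angle $\alpha$ measures irreversibility.

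**Previous work.** The variational approach to reversible dynamics is due to Noé and Nüske (2013). Lorpaiboon et al. (2020) use it with several lags. For non-reversible dynamics, VAMP (Wu and Noé, 2020; Mardt et al., 2018), DPNets and low-rank losses (Jeong et al., 2025) target singular functions, as does deep canonical correlation analysis (Andrew et al., 2013).

It is well known that the Rayleigh–Ritz bound fails without reversibility; see Raddi and Voelz (2026) for a recent statement, and Weare and Dinner (2026) for the analogous restriction on committors. It is also known that the squared residual calls for two transitions from the same state (Sutton and Barto, 2018; Colbrook et al., 2024). These facts concern particular objectives. They do not exclude other scores or auxiliary features. The known remedies leave the setting of covariance maximization. They use iteration (Strahan et al., 2023; Berger and Jungers, 2026), saddle points (Gaudillière and Landim, 2014), or a fixed kernel on the state space (Feng et al., 2019).

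Our rate is that of the method of Concus and Golub (1976) and Widlund (1978) for non-symmetric linear systems, and our upper bound uses their splitting. Our lower bound differs from oracle bounds such as those of Nemirovsky (1992), because one maximization can encode arbitrarily many applications of the operator. Our explicit score uses Hermitian parts of rotated operators, as in numerical range computation (Johnson, 1978) and, in spirit, magnetic eigenmaps (Fanuel et al., 2017). Its analysis follows the idea of eigenvector continuation (Frame et al., 2018). To our knowledge, the optimal accuracy over all scores of a given width has not been determined before.

**Contributions.** **1)** We construct Gaussian systems in which every set of $m$ features has a *twin* with identical lagged covariances, whose span stays away from the invariant subspace (Thm. 2). **2)** Under the separation condition, we give an explicit score whose error is exponentially small in its width (Thm. 3). **3)** For lag-one scores, we prove upper and lower bounds that match up to polynomial factors (Thm. 1).

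**Notation.** A tuple $\Psi=(\psi_1,\dots,\psi_m)$ in a real Hilbert space is identified with the operator $y\mapsto\sum_a y_a\psi_a$ on $\mathbb R^m$. We write $P_{\mathcal U}$ for the orthogonal projector onto $\mathcal U$, and $\mathcal U_{\mathbb C}$ for the complexification of $\mathcal U$. The error of $\mathcal U$ as a representation of $\mathcal V$ is $d(\mathcal V,\mathcal U):=\|(I-P_{\mathcal U})P_{\mathcal V}\|$. For $\kappa>0$ let
$$q(\kappa):=\frac{\kappa}{1+\sqrt{1+\kappa^2}}=e^{-\operatorname{arsinh}(1/\kappa)},\qquad\text{so that}\quad q(\tan\alpha)=\tan(\alpha/2).$$

## 2 Variational principles for dynamical systems

**Background.** Let $(X_t)_{t\ge0}$ be a stationary Markov chain with invariant distribution $\pi$. Let $\mathcal F$ be the space of real, centered functions in $L^2_\pi$. The transfer operator $\mathcal Tf=\mathbb E[f(X_1)\mid X_0=\cdot\,]$ is a contraction on $\mathcal F$. Its symmetric and antisymmetric parts are $\mathcal S=(\mathcal T+\mathcal T^*)/2$ and $\mathcal A=(\mathcal T-\mathcal T^*)/2$. The lagged covariances of features $\Psi\in\mathcal F^m$ are
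$$C_j(\Psi):=\mathbb E\,\Psi(X_0)\Psi(X_j)^\top=\Psi^*\mathcal T^j\Psi .$$

**Learning by maximization.** The next definition places no regularity assumption on the score.

**Definition 1.** A *principle* of width $m$ and window $k$ is a pair of arbitrary functions of $(C_0,\dots,C_k)$: a score $s\in[-\infty,\infty)$ and a read-out $W\in\mathbb R^{m\times r}$. Its output at $\Psi$ is the range of $\Psi W$. Its *error* for a target $\mathcal V$ is the supremum of $\limsup_n d(\mathcal V,\text{output at }\Psi_n)$ over all sequences $\Psi_n\in\mathcal F^m$ along which $s$ tends to its supremum.

The width counts the outputs of all networks, including auxiliary ones. Both discrete-time DPNets scores, with their metric distortion losses, have width $2r$ and window $1$. The read-out covers operator regression on the features followed by an eigendecomposition.

**Definition 2.** Let $\alpha\in[0,\pi/2)$ and $g\in(0,1]$. A process with $\dim\mathcal F>r$ belongs to $\mathcal C(r,\alpha,g)$ if $\mathcal T$ has an invariant subspace $\mathcal V$ of dimension $r$ such that, for all unit vectors $v\in\mathcal V_{\mathbb C}$ and $f\in\mathcal V^\perp_{\mathbb C}$,
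$$\langle v,\mathcal Tv\rangle-\langle f,\mathcal Tf\rangle\in\Sigma_{\alpha,g}:=\{z:\operatorname{Re}z\ge g,\ |\arg z|\le\alpha\}.\tag{1}$$

Then $\mathcal V$ is the spectral subspace of the $r$ rightmost eigenvalues, and it is our target. A reversible process with eigenvalue gap $g$ satisfies (1) with $\alpha=0$, and the partial trace recovers its $\mathcal V$ exactly at width $r$. In general, the bound on the real part implies (1) with $\tan\alpha=2\|\mathcal A\|/g$. We do not assume that $\mathcal T$ is compact.

Let $\varepsilon_{m,k}$ be the infimum, over all principles of width $m$ and window $k$, of the worst error on $\mathcal C(r,\alpha,g)$.

**Approach.** Consider the family $\mathcal T_\theta=\mathcal S+\theta\mathcal A$. It is self-adjoint for imaginary $\theta$, where the Rayleigh–Ritz principle applies. The operator of interest sits at $\theta=1$. A score can solve several self-adjoint problems at once and extrapolate to $\theta=1$, which yields exponential accuracy.

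The lower bound shows that, on suitable systems, covariances can certify nothing more than this. Among all features with given covariances, we choose those of maximal entropy. Their Lagrange multipliers form a positive definite Hermitian pencil, so these features are governed by rational functions with real poles. The eigenfunctions are governed by a non-real pole. The distance between the two is the unavoidable error.

## 3 The width of score functionals

Our main result is the following.

**Theorem 1.** *Let $\alpha\in(0,\pi/2)$, $0<g\le g_\alpha:=\sin\alpha\cos^2\alpha/200$ and $r\ge1$. There is $K=K(r,\alpha,g)$ such that, for all $m\ge1$ and $x:=\frac mr\log\cot\frac\alpha2$,*
$$\frac1{20}\sqrt{\frac{\sin\alpha}{2+x}}\;\tan(\alpha/2)^{m/r}\ \le\ \varepsilon_{m,1}\ \le\ (2m)^{K}\tan(\alpha/2)^{m/r}.\tag{2}$$
*The upper bound holds for every $g\in(0,1]$. Moreover, for $g\le g_\alpha$ and every window $k\ge1$,*
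$$\Big(\frac{\sin\alpha}{40}\Big)^{1+k^2m/r}\le\varepsilon_{m,k}\le\varepsilon_{m,1}.\tag{3}$$

The width that is necessary and sufficient for accuracy $\varepsilon$ with one lag is therefore
$$m=\frac{r\log(1/\varepsilon)}{\log\cot(\alpha/2)}+O\big(\log\log(1/\varepsilon)\big).$$
For any fixed window it remains of order $\log(1/\varepsilon)$. Strongly oscillatory systems are expensive even at constant accuracy: if $\alpha\ge\pi/4$ and $m\le r\tan\alpha$, then $x\le1$ and $\varepsilon_{m,1}\ge1/120$.

The lower bounds follow from a statement that does not mention scores.

**Theorem 2.** *For all $r,m,k\ge1$ and $\alpha\in(0,\pi/2)$, there is a finite-dimensional Gaussian autoregressive process in $\mathcal C(r,\alpha,g_\alpha)$ with the following property. Every $\Psi\in\mathcal F^m$ has a twin $\Psi'\in\mathcal F^m$ such that*
$$C_j(\Psi')=C_j(\Psi)\qquad\text{for }0\le j\le k,$$
*and $d(\mathcal V,\operatorname{span}\Psi')$ is at least the left side of (3). For $k=1$ the process can be chosen so that this distance is at least the left side of (2). In both cases $\mathcal T$ is Hilbert–Schmidt, and $\mathcal V$ is the eigenspace of its eigenvalue of largest modulus.*

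Twins have equal scores. The obstruction therefore applies even to a score designed with full knowledge of the process. It concerns the whole span of the features, so no read-out can repair it.

**An explicit score.** Take $p$ complex feature maps $\Phi_1,\dots,\Phi_p\in\mathcal F_{\mathbb C}^r$, that is, $m=2rp$ real features. For distinct $\beta_1,\dots,\beta_p>0$ and $\gamma\ge0$ define
$$s=\sum_{j=1}^p\Big(\operatorname{Re}\operatorname{tr}\big[(1+i\beta_j)(\Phi_j^*\Phi_j)^{-1}\Phi_j^*\mathcal T\Phi_j\big]-\gamma\,\mathcal R(\Phi_j^*\Phi_j)\Big).\tag{4}$$
Here $\mathcal R(C)=\operatorname{tr}(C^2-C-\ln C)$ is the metric distortion loss of Kostic et al. (2024). It is nonnegative and vanishes at $C=I$. We set $s=-\infty$ if some $\Phi_j^*\Phi_j$ is singular.

**Theorem 3.** *Let $g\in(0,1]$ and $\beta_j\le g^2/32$. There are $\varrho=\varrho(g)<1$ and a read-out such that the score (4) has error at most $64g^{-2}\varrho^{m/r}$ on $\mathcal C(r,\alpha,g)$, for every $\alpha<\pi/2$. On the subclass where $\|\mathcal A\|\le ag$, with $0<a\le1/8$, one may take any distinct $\beta_j\in(0,1]$ and $\varrho=6a$.*

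## 4 Methods

We now describe the principle that attains the upper bound in (2).

**Learning a first representation.** We start by maximizing (4) at a width that depends only on $(r,\alpha,g)$. Let $P_j$ be the projector onto the span of $\Phi_j$. The read-out takes the real part of a fixed linear combination of the $P_j$ and their complex conjugates, and returns its $r$ leading left singular vectors. These are linear combinations of the features, with coefficients determined by $C_0$.

**Refinement.** Let $U$ be an orthonormal basis of the current subspace $\mathcal U$, and let $Q=I-UU^*$. On maps $Y:\mathbb R^r\to\mathcal U^\perp$, with the Hilbert–Schmidt inner product, define
$$\mathcal KY:=Y\,U^*\mathcal TU-Q\mathcal TY .$$
Newton's method for invariant subspaces (Demmel, 1987) replaces $U$ by $U+\mathcal K^{-1}Q\mathcal TU$. Let $\mathcal K_s$ and $\mathcal K_a$ be the symmetric and antisymmetric parts of $\mathcal K$. A *round of length $\ell$* adds blocks $Y_1,\dots,Y_\ell\in\mathcal F^r$, where $Y_j$ maximizes
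$$2\langle QY,b_j\rangle-\langle QY,\mathcal KQY\rangle-\|U^*Y\|_{\rm HS}^2,\qquad b_1=Q\mathcal TU,\quad b_{j+1}=\mathcal K_aQY_j.\tag{5}$$
Every term of (5) is a function of the covariances $C_0,C_1$ of the features added so far. The round returns the range of $U+\sum_jc_jQY_j$, with the Chebyshev coefficients $c_j$ given in App. D.

**A single score.** The stage scores are added with rapidly decreasing weights. Maximizing the sum over all features jointly then solves each stage to any prescribed accuracy (Lem. 3).

## 5 Examples

The process of Thm. 2 is
$$X_{t+1}=A^\top X_t+(I-A^\top A)^{1/2}\xi_t\tag{6}$$
on a Euclidean space $E$, with independent standard Gaussian $\xi_t$. The matrix $A$, built in App. B, couples $r$ slow coordinates to a bank of damped oscillators. The same matrix gives the next two examples.

**Continuous dynamics.** Consider
$$dX_t=(A-I)^\top X_t\,dt+(2I-A-A^\top)^{1/2}dW_t .$$
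Its generator $\mathcal L$ preserves each Hermite chaos and acts as $A-I$ on linear functions. The twin of App. B changes only the linear components of $\Psi$. For $\Psi$ in the domain of $\mathcal L$, it therefore has the same $\Psi^*\Psi$ and $\Psi^*\mathcal L\Psi$. So the lower bound in (2) applies to every score built from these two matrices. In particular, the exact generator principle of Kostic et al. (2024, Thm. 2) has no finite-width extension of this form to all non-reversible diffusions.

**Fixed architectures and nonlinear moments.** On the unit sphere of $E$, take the transition density $1+\langle x,Ay\rangle$ from $x$ to $y$, with respect to the uniform measure. Then $\mathcal T$ equals $A/\dim E$ on linear functions and vanishes on their orthogonal complement in $\mathcal F$. This chain belongs to $\mathcal C(r,\alpha,g_\alpha/\dim E)$.

The linear components of $\Psi$ and their twin from Lem. 2 have the same Gram matrix, so an orthogonal matrix $O$ maps the former to the latter. The features $x\mapsto\Psi(O^\top x)$ have the same $C_0$ as $\Psi$, because $O$ preserves $\pi$. They have the same $C_1,\dots,C_k$, because these depend only on the linear components. They are thus a twin satisfying the bounds of Thm. 2.

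For a network with a dense first layer, this twin is the same network with rotated input weights. The list $\Psi$ may also include nonlinear functions of the outputs, such as monomials or cluster indicators, each counted in $m$. So finitely many two-time moments of such functions cannot give an exact principle either.

**Singular functions.** In (6) take instead $r$ diagonal blocks $\left(\begin{smallmatrix}1/2+\tau&0\\ \tau h&1/2\end{smallmatrix}\right)$ and $m$ further diagonal entries $1/2+\tau/2$, where $\tau=2g_\alpha$ and $h=\sin\alpha/8$. The check in App. B places this process in $\mathcal C(r,\alpha,g_\alpha)$.

Each block has one singular value at least $1/2+\tau$ and one at most $1/2$. For $m\ge r$, the $m$ leading left singular functions therefore contain exactly one direction from each block. This direction is not an eigenvector, because the block is invertible and not normal. The error of the left singular space is thus a positive constant independent of $m$, whereas the error of (4) decays exponentially.

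## 6 Conclusions

Under the separation condition (1) with a small gap, covariance scores can approximate the leading invariant subspace exponentially well in their width, but none recovers it exactly on the whole class. With one lag the optimal rate is $\tan(\alpha/2)^{m/r}$.

The results concern population scores and global maximization. The rate-optimal score has widely separated weights, and the read-out of (4) is an extrapolation. We make no claim about their sample complexity or conditioning. The lower bound does not cover min–max objectives, reconstruction losses, or objectives with infinitely many moments, such as that of Kozdoba and Mannor (2026). The sharp exponent for windows $k\ge2$ remains open.

# Appendix

- App. A bounds the error of rational approximation with real poles.
- App. B constructs twins, proving Thm. 2 and the lower bounds of Thm. 1.
- App. C proves Thm. 3.
- App. D proves the upper bound of Thm. 1.

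## A Rational functions with real poles

For complex $|p|<1$, $\zeta=e^{i\vartheta}$ and $\omega=\cos\vartheta$, summing two geometric series gives
$$\frac1{1-\beta\omega}=\frac{1+p^2}{1-p^2}\sum_{j\in\mathbb Z}p^{|j|}\zeta^j,\qquad\beta=\frac{2p}{1+p^2}.\tag{7}$$
Real $\beta\in(-1,1)$ correspond to real $p$. The value $\beta=i\kappa$ corresponds to $p=iq(\kappa)$.

**Lemma 1.** *Let $\kappa,\delta>0$ and $D,r\ge1$. There is a finitely supported probability measure $\nu$ on $[-1,1]$ with the following property. For all real $\beta_1,\dots,\beta_D$ with $|\beta_l|\le1/(1+\delta)$, and all $\gamma_1,\dots,\gamma_D\in\mathbb C^r$, some $n\le r$ satisfies*
$$\operatorname{dist}_{L^2(\nu;\mathbb C^r)}\Big(\frac{e_n}{1-i\kappa\omega},\ \operatorname{span}_{\mathbb C}\Big\{\frac{\gamma_l}{1-\beta_l\omega}\Big\}_{l\le D}\Big)\ge\tfrac14\,q(\kappa)^{D/r}.$$

*Proof.* Write $q=q(\kappa)$, and let $p_l\in(-1,1)$ correspond to $\beta_l$. We build a Blaschke–Potapov product (Potapov, 1955). Put $\Theta_0=I$ and
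$$\Theta_l(\zeta)=\Theta_{l-1}(\zeta)\Big(I-P_l+\frac{\zeta-p_l}{1-p_l\zeta}P_l\Big),$$
where $P_l$ is a rank-one orthogonal projector with $\gamma_l^\top\Theta_{l-1}(p_l)(I-P_l)=0$. Then $\Theta:=\Theta_D$ is analytic on the closed disc and unitary on the circle. It satisfies $\gamma_l^\top\Theta(p_l)=0$ for all $l$. Since the $p_l$ are real,
$$|\det\Theta(iq)|^2=\prod_l\frac{q^2+p_l^2}{1+q^2p_l^2}\ge q^{2D}.$$
By Hadamard's inequality there are $n\le r$ and a unit vector $\xi$ with $|e_n^\top\Theta(iq)\xi|\ge q^{D/r}$. Define
$$y(\zeta)=\frac{1-q^2}{(1+iq\zeta)^2}\,\Theta(\zeta)\xi,\qquad\Lambda(f)=\frac1{2\pi}\int_0^{2\pi}y(e^{i\vartheta})^\top f(\cos\vartheta)\,d\vartheta .$$
On the circle, $|y|$ is the Poisson kernel at $iq$. Let $\mu$ be the law of $\cos\vartheta$ when $\vartheta$ has density $|y|/2\pi$. This measure depends only on $\kappa$, and $|\Lambda(f)|\le\|f\|_{L^2(\mu)}$.

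By (7), $\Lambda\big(\gamma/(1-\beta\omega)\big)=\frac{1+p^2}{1-p^2}\,\gamma^\top y(p)$. So $\Lambda$ vanishes on the span in the statement, while
$$\Big|\Lambda\Big(\frac{e_n}{1-i\kappa\omega}\Big)\Big|=\frac{|e_n^\top\Theta(iq)\xi|}{1+q^2}\ge\tfrac12q^{D/r}.$$
This proves the bound for $\mu$, with constant $1/2$.

It remains to discretize. The difference between the target and an element of the span has the form
$$\frac{P(\omega)}{(1-i\kappa\omega)\prod_l(1-\beta_l\omega)},$$
with $P$ a $\mathbb C^r$-valued polynomial of degree at most $D$. The denominators are uniformly bounded above and away from zero on $[-1,1]$, and $\mu$ has infinite support. Hence the functions of this form with unit $L^2(\mu)$ norm, over all admissible $\beta_l$, are a compact subset of $C([-1,1];\mathbb C^r)$. They all have $L^2(\nu)$ norm at least $1/2$ when $\nu$ is a sufficiently fine discretization of $\mu$. ∎

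## B Twins and the lower bounds

**The matrix.** Fix $\rho,h,\delta>0$. Put $\kappa=\rho^k$ and $D=mk$, and take $\nu$ from Lem. 1. Let $\Omega$ consist of the atoms of $\nu$, with masses $\nu_\omega$, and the two points $\pm(1+\delta)$, with $\nu_\omega=0$. For $\omega\in\Omega$ define $N_\omega$ on $\mathbb C^k$ by
$$N_\omega e_l=\rho e_{l+1}\quad(l<k),\qquad N_\omega e_k=i\rho\omega\,e_1 .$$
Three properties are used below.

1. For $j\le k$, the power $N_\omega^j$ is affine in $\omega$.
2. For $j<k$, the vector $N_\omega^je_1$ does not depend on $\omega$.
3. Since $N_\omega^k=i\kappa\omega I$, the first coordinate of $(I-N_\omega)^{-1}e_1$ is $1/(1-i\kappa\omega)$.

Let $F$ be the sum of $r+D$ copies of $\mathbb C^k$ for each $\omega\in\Omega$, regarded as a real Euclidean space. Let $N$ act as $N_\omega$ on each copy at $\omega$. Define $b:\mathbb R^r\to F$ by letting $be_n$ have component $h\sqrt{\nu_\omega}\,e_1$ in the $n$-th copy at each $\omega$, and zero elsewhere. Then $\|b\|=h$. On $E=\mathbb R^r\oplus F$ set
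$$B=\begin{pmatrix}I&0\\ b&N\end{pmatrix},\qquad G=(I-N)^{-1}b,\qquad V=\{(a,Ga):a\in\mathbb R^r\}.$$
The matrix $B$ is the identity on $V$.

The next proof is a maximum-determinant completion, in the spirit of Dym and Gohberg (1981).

**Lemma 2.** *For every $\Psi\in E^m$ there is $\Psi'\in E^m$ with $\Psi'^\top B^j\Psi'=\Psi^\top B^j\Psi$ for $0\le j\le k$, and*
$$d(V,\operatorname{span}\Psi')\ge\frac{h\,q(\kappa)^{mk/r}}{4\sqrt{1+\|G\|^2}}.$$

*Proof.* **Step 1: coordinates.** We keep the $\mathbb R^r$-components of the $m$ features fixed and vary the rest. Their components in one copy of $\mathbb C^k$ form a vector in $\mathbb C^m\otimes\mathbb C^k=\mathbb C^D$. Collect the first $r$ copies at $\omega$ as the columns of $z_\omega\in\mathbb C^{D\times r}$. Collect the other $D$ copies as the columns of $z'_\omega$, and put $S_\omega=z'_\omega z'^*_\omega$. Every positive semidefinite $S_\omega$ can occur.

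The lower left block of $B^j$ is $\sum_{l<j}N^lb$. So the list $C=(\Psi^\top B^j\Psi)_{0\le j\le k}$ depends only on $(z,S)$. For any real $m\times m$ matrices $M_0,\dots,M_k$,
$$\sum_j\langle M_j,C_j\rangle=\text{const}+\sum_\omega\Big(\operatorname{tr}\big[M(\omega)(z_\omega z_\omega^*+S_\omega)\big]-2\sqrt{\nu_\omega}\operatorname{Re}\operatorname{tr}(z_\omega^*c)\Big).\tag{8}$$
Here $M(\omega)$ is the Hermitian part of $\sum_jM_j\otimes N_\omega^j$, which is affine in $\omega$ by property 1. The matrix $c\in\mathbb C^{D\times r}$ does not depend on $\omega$, by property 2.

**Step 2: maximal entropy.** Let $C^\circ$ and $(z^\circ,S^\circ)$ belong to the given $\Psi$. For $\eta\in(0,1)$, minimize
$$\tfrac12\|C(z,S)-C^\circ\|^2-\eta\sum_\omega\log\det S_\omega$$
over all $z$ and all positive definite $S_\omega$. We have $\log\det S_\omega\le\operatorname{tr}S_\omega$. Also, $\sum_\omega(\|z_\omega\|_{\rm HS}^2+\operatorname{tr}S_\omega)$ differs from $\operatorname{tr}C_0$ by a constant. Hence the objective is at least
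$$\tfrac12\|C-C^\circ\|^2-O(\eta)\,(1+\|C-C^\circ\|),$$
its sublevel sets are compact, and a minimizer exists.

The value at $(z^\circ,S^\circ+\eta I)$ is at most $O(\eta^2+\eta\log(1/\eta))$. So, as $\eta\to0$, the minimizers stay bounded and their covariances tend to $C^\circ$. Let $\Psi_\eta$ be features that realize a minimizer.

**Step 3: real poles.** Apply (8) with $M_j=C_j-C_j^\circ$, evaluated at the minimizer. Stationarity in $S_\omega$ and $z_\omega$ gives
$$M(\omega)=\eta S_\omega^{-1}\succ0,\qquad z_\omega=\sqrt{\nu_\omega}\,M(\omega)^{-1}c .$$
The affine Hermitian pencil $M(\omega)$ is positive definite at $\pm(1+\delta)$. Therefore $M(\omega)=M(0)^{1/2}(I-\omega J)M(0)^{1/2}$, where $J$ is Hermitian with eigenvalues $|\beta_l|<1/(1+\delta)$. Diagonalizing $J$ gives
$$M(\omega)^{-1}c=\sum_{l=1}^D\frac{u_l\gamma_l^\top}{1-\beta_l\omega},\qquad u_l\in\mathbb C^D,\ \gamma_l\in\mathbb C^r.\tag{9}$$

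**Step 4: distance.** To a vector of $E$ associate a function in $L^2(\nu;\mathbb C^r)$, called its profile. Its $n$-th entry at $\omega$ is the first coordinate of the $n$-th copy at $\omega$, divided by $\sqrt{\nu_\omega}$. This map is a real-linear contraction.

By (9), every vector $\Psi_\eta y$ has its profile in the complex span of the functions $\gamma_l/(1-\beta_l\omega)$. By property 3, the vector $v_n=(e_n,Ge_n)\in V$ has profile $he_n/(1-i\kappa\omega)$. Lem. 1 gives an $n$ with
$$\|v_n-\Psi_\eta y\|\ge\tfrac h4\,q(\kappa)^{D/r}\qquad\text{for all }y\in\mathbb R^m .$$
Choose a sequence $\eta\to0$ along which $n$ is constant and $\Psi_\eta$ converges to some $\Psi'$. Then $\Psi'$ has covariances $C^\circ$, and the inequality passes to the limit for each $y$. Dividing by $\|v_n\|\le\sqrt{1+\|G\|^2}$ completes the proof. ∎

**Proof of Theorem 2.** We first choose the parameters so that
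$$\langle f,(I-B)f\rangle\in\Sigma_{\alpha,1/2}\qquad\text{for all unit }f\in V_{\mathbb C}^\perp.\tag{10}$$
Such a vector is $f=(-G^\top f_1,f_1)$, with $(1+\|G\|^2)\|f_1\|^2\ge1$, and
$$\langle f,(I-B)f\rangle=\langle f_1,(I-N+bG^\top)f_1\rangle.\tag{11}$$

*Parameters for (2).* Here $k=1$. Put $\sigma=1/(2+x)$, $\rho=\kappa=(1-\sigma)\tan\alpha$ and $h^2=\frac12\sigma\sin\alpha\le\frac14$. The real operator $N$ is antisymmetric with norm $\kappa(1+\delta)$, so $\|G\|\le h$. The real part of (11) is at least $(1-h^2)\|f_1\|^2\ge3/5$. Its imaginary part has modulus at most $(\kappa(1+\delta)+h^2)\|f_1\|^2$.

Since $h^2(1+\tan\alpha)<\sigma\tan\alpha$, a small $\delta$ gives $\kappa(1+\delta)+h^2\le(1-h^2)\tan\alpha$. This proves (10). By concavity of $\operatorname{arsinh}$ on $[0,\infty)$,
$$q(\kappa)^{m/r}\ge e^{-x/(1-\sigma)}\ge e^{-x-1}.$$
As $4e\sqrt{5/2}<20$, the bound of Lem. 2 is at least the left side of (2).

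*Parameters for (3).* Put $\rho=h=\sin\alpha/8$ and $\delta=1$. Then $\|N\|\le\sin\alpha/4$ and $\|G\|\le1/6$. So (11) equals $(1+w)\|f_1\|^2$ with $|w|\le\sin\alpha/3$, which proves (10). Also $q(\kappa)\ge\kappa/3\ge(\sin\alpha/24)^k$. The bound of Lem. 2 is thus at least the left side of (3).

*The process.* In both cases $\|B\|\le2/\cos\alpha$. Let $\tau=2g_\alpha$ and $A=\frac12I+\tau B$, so that
$$\|\tau B\|\le\min\{1/100,\ \sin\alpha/50\}.$$
The process (6) has the standard Gaussian invariant law. The space $\mathcal F$ is the orthogonal sum of the Hermite chaoses of orders $j\ge1$. On the $j$-th chaos, $\mathcal T$ acts as $A^{\otimes j}$ on symmetric tensors (Janson, 1997, Ch. 4). Since $\|A\|<1$ and $\dim E<\infty$, the operator $\mathcal T$ is Hilbert–Schmidt.

Identify the first chaos with $E$ and take $\mathcal V=V$, with eigenvalue $\lambda=\frac12+\tau$. For unit $f\in V_{\mathbb C}^\perp$ in the first chaos, (10) gives $\lambda-\langle f,\mathcal Tf\rangle\in\Sigma_{\alpha,g_\alpha}$. For $j\ge2$,
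$$\|A^{\otimes j}-2^{-j}I\|\le j(0.51)^{j-1}\|\tau B\|\le2\|\tau B\|.$$
So on the higher chaoses, $\lambda-\langle f,\mathcal Tf\rangle$ has real part at least $1/5$ and imaginary part at most $\sin\alpha/25$ in modulus. The set $\Sigma_{\alpha,g_\alpha}$ is convex, so (1) holds.

The other eigenvalues of $A$ are $\frac12+\tau w$, with $w$ an eigenvalue of $N$. Either $w$ is imaginary with $|w|\le\tan\alpha$, or $|w|\le1/4$. As $\tau\tan^2\alpha<1$, they have modulus less than $\lambda$. So do the eigenvalues on the higher chaoses.

Given $\Psi\in\mathcal F^m$, apply Lem. 2 to its first-chaos component and keep the other components. Covariances add over chaoses, so they are unchanged. Projecting onto the first chaos cannot increase the distance to a vector of $\mathcal V$, so the distance bound persists. ∎

**Lower bounds in Theorem 1.** Replace each term of a maximizing sequence by its twin. The result is again a maximizing sequence, and every output lies in the span of a twin. Finally, $\mathcal C(r,\alpha,g_\alpha)\subseteq\mathcal C(r,\alpha,g)$ for $g\le g_\alpha$. ∎

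## C The explicit score

**Proof of Theorem 3.** **Step 1: a uniform resolvent bound.** By (1) there is $c\in[-1,1]$ such that the quadratic form of $\mathcal S$ is at least $c+g/2$ on unit vectors of $\mathcal V$, and at most $c-g/2$ on unit vectors of $\mathcal V^\perp$. With respect to $\mathcal V\oplus\mathcal V^\perp$, the off-diagonal blocks of $\mathcal T_\theta=\mathcal S+\theta\mathcal A$ are $\frac{1+\theta}2H$ and $\frac{1-\theta}2H^*$, where $H=P_{\mathcal V}\mathcal T|_{\mathcal V^\perp}$.

Let $\theta\in[0,1]$, $\operatorname{Re}z=c$ and $(\mathcal T_\theta-z)(v,f)=(v',f')$. The off-diagonal terms cancel in
$$(1-\theta)\operatorname{Re}\langle v,v'\rangle-(1+\theta)\operatorname{Re}\langle f,f'\rangle\ge\tfrac g2\big((1-\theta)\|v\|^2+(1+\theta)\|f\|^2\big).$$
Cauchy–Schwarz gives $\|f\|\le\frac2g\|(v',f')\|$. The first block row then gives $\|v\|\le\frac2g(\|v'\|+\|f\|)$. So $\mathcal T_\theta-z$ is bounded below by $g^2/8$. At $\theta=0$ it is normal, hence invertible. By the method of continuity it is invertible for all $\theta\in[0,1]$.

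**Step 2: analytic projectors.** Let $\Gamma$ be the boundary of $\{\operatorname{Re}z>c,\ |z|<2\}$. Its length is at most $4\pi$. Since $\|\mathcal T_\theta\|\le1$ for $\theta\in[0,1]$, the resolvent is bounded by $8/g^2$ on $\Gamma$. By a Neumann series, it is bounded by $16/g^2$ for all $\theta$ in
$$\Delta=\{\theta\in\mathbb C:\operatorname{dist}(\theta,[0,1])<g^2/16\}.$$
The Riesz projector $\Pi_\theta$ of $\mathcal T_\theta$ for $\Gamma$ is therefore analytic on $\Delta$, with norm at most $32/g^2$. At $\theta=1$ its range is $\mathcal V_{\mathbb C}$, so it has rank $r$ throughout.

For $\theta=\pm i\beta_j$, the operator $\mathcal T_\theta$ is self-adjoint, with a spectral gap of at least $g^2/8$ around $c$. Then $\Pi_\theta$ is the orthogonal projector onto its $r$ leading eigenvectors, and $\Pi_{-i\beta_j}=\overline{\Pi_{i\beta_j}}$.

**Step 3: the maximizers.** The $j$-th trace term in (4) equals $\operatorname{tr}(P_j\mathcal T_{i\beta_j})$. By Ky Fan's principle and the gap, it falls short of its maximum by at least $\frac{g^2}{16}\|P_j-\Pi_{i\beta_j}\|_{\rm HS}^2$. The penalty vanishes at orthonormal bases. So $P_j\to\Pi_{i\beta_j}$ as the score approaches its supremum, uniformly over the class.

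**Step 4: extrapolation.** Let $\varphi$ map $\Delta$ conformally onto the unit disc, with $\varphi(1)=0$. Put $\varrho=\max_{|\beta|\le g^2/32}|\varphi(i\beta)|<1$, the maximum being over real $\beta$. Let $\mathsf b$ be the Blaschke product with the $2p$ simple zeros $\varphi(\pm i\beta_j)$. Apply the residue theorem to
$$\frac{\mathsf b(0)}{\zeta\,\mathsf b(\zeta)}\,\Pi_{\varphi^{-1}(\zeta)}$$
on circles with radius tending to $1$. This gives coefficients $c_j^\pm$, independent of the process, with
$$\Big\|\Pi_1-\sum_{j,\pm}c_j^\pm\Pi_{\pm i\beta_j}\Big\|\le32g^{-2}|\mathsf b(0)|\le32g^{-2}\varrho^{2p}.$$
Taking the real part of the sum does not increase the error, since $\Pi_1$ is real. Passing to a best rank-$r$ approximation at most doubles it, since $\Pi_1$ has rank $r$. As $\Pi_1v=v$ on $\mathcal V$, the range of this approximation has error at most $64g^{-2}\varrho^{2p}$. With Step 3 and $2p=m/r$, the first claim follows.

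**Step 5: weak irreversibility.** By the min–max principle, $\mathcal S$ has no spectrum in $(c-g/2,c+g/2)$. If $\|\mathcal A\|\le ag$, the resolvent of $\mathcal T_\theta$ on $\Gamma$ is thus at most $4/g$ for $|\theta|<R:=1/(4a)$. Repeat Steps 2–4 on this disc, with $\varphi(\theta)=R(\theta-1)/(R^2-\theta)$. For real $|\beta|\le1$ we have $|\varphi(i\beta)|\le\sqrt2/R\le6a$. ∎

## D The optimal rate

**Lemma 3.** *Let $s_j$, for $j\le J$, be scores that depend on the covariances of feature blocks $(Y_1,\dots,Y_j)$. Let $\delta,M>0$. There is one score of all the blocks such that, for every process, all sufficiently late terms of any maximizing sequence have the following property. For each $j$, if*
$$s_j^*:=\sup_Ys_j(Y_1,\dots,Y_{j-1},Y)$$
*lies in $[-M,M]$, then $s_j(Y_1,\dots,Y_j)\ge s_j^*-\delta$.*

*Proof.* Let $\chi:[-\infty,\infty]\to[0,1]$ be an increasing homeomorphism. Put
$$\delta'=\min_{|u|\le M}\big(\chi(u)-\chi(u-\delta)\big),\qquad w=\delta'/4,\qquad s=\sum_jw^j\chi(s_j).$$
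Suppose the property fails at $j$. Changing only $Y_j$ leaves the earlier terms unchanged. It can raise the $j$-th term by at least $w^j\delta'$, and it lowers the later terms by at most $w^{j+1}/(1-w)\le w^j\delta'/3$. So $s$ is at least $w^J\delta'/2$ below its supremum. ∎

Below, all constants depend only on $(r,\alpha,g)$.

**Lemma 4.** *There are $e_0,K_1>0$ such that the following holds on $\mathcal C(r,\alpha,g)$. Let $\dim\mathcal U=r$ and $d(\mathcal V,\mathcal U)\le e$, where $0<e\le e_0$. A round of length $\ell$, with coefficients depending only on $(e,\ell,r,\alpha,g)$, returns an $r$-dimensional $\mathcal U'$ with*
$$d(\mathcal V,\mathcal U')\le K_1e\,\big(e+q(\tan\alpha+K_1e)^\ell\big).$$
*It suffices to maximize each stage (5) up to a tolerance that depends only on the same quantities.*

*Proof.* **The sector.** Let $Y=\sum_l\sigma_lf_ly_l^*$ be a singular value decomposition of a complex map into $\mathcal U^\perp_{\mathbb C}$, with $\|Y\|_{\rm HS}=1$. Then
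$$\langle Y,\mathcal KY\rangle=\sum_l\sigma_l^2\big(\langle Uy_l,\mathcal TUy_l\rangle-\langle f_l,\mathcal Tf_l\rangle\big).$$
Since the dimensions agree, $\|P_{\mathcal U}-P_{\mathcal V}\|\le e$. So $Uy_l$ and $f_l$ are within $2e$ of unit vectors of $\mathcal V_{\mathbb C}$ and $\mathcal V_{\mathbb C}^\perp$. By (1) and convexity, $\langle Y,\mathcal KY\rangle$ is within $8e$ of $\Sigma_{\alpha,g}$.

Take $e_0=g/16$. Then $g/2\le\mathcal K_s\le2$. The operator $\mathcal J=\mathcal K_s^{-1}\mathcal K_a$ is skew-adjoint in the inner product defined by $\mathcal K_s$. Its norm there is at most
$$\kappa:=\tan\alpha+16(1+\tan\alpha)e/g .$$

**The Newton step.** Write $\mathcal V$ as the range of $U+Y_*$, where $Y_*$ maps into $\mathcal U^\perp$ and $\|Y_*\|\le2e$. Invariance of $\mathcal V$ is equivalent to
$$\mathcal KY_*=b_1-Y_*U^*\mathcal TY_* .$$
Hence $\|b_1\|=O(e)$ and $Y_*=(I+\mathcal J)^{-1}\mathcal K_s^{-1}b_1+O(e^2)$.

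**The polynomial.** Truncate (7), with $p=iq$ and $q=q(\kappa)$, to the terms $|j|<\ell$. The result is a polynomial in $z=-i\kappa\omega$, say $\sum_{j=1}^{\ell}c_jz^{j-1}$. Its coefficients are real, by the parity of the Chebyshev polynomials. On $i[-\kappa,\kappa]$ it differs from $1/(1+z)$ by at most
$$\frac{2(1+q)}{1+q^2}\,q^\ell\le3q^\ell .$$
The exact maximizers of (5) are $Y_j=\mathcal J^{j-1}\mathcal K_s^{-1}b_1$. By the spectral theorem,
$$\Big\|\sum_jc_jQY_j-Y_*\Big\|=O(e^2+eq^\ell).$$
This norm bounds $d(\mathcal V,\mathcal U')$, because a unit vector $(U+Y_*)y$ has $|y|\le1$.

Finally, (5) is a quadratic whose quadratic part is at most $-\frac g2\|Y\|_{\rm HS}^2$. A tolerance $\delta$ therefore moves $Y_j$ by $O(\sqrt\delta)$ from the maximizer determined by the actual previous block. These errors pass through at most $\ell$ uniformly bounded linear maps. For small $\delta$ they contribute at most $e^2$. ∎

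**Upper bound in Theorem 1.** Let $q=\tan(\alpha/2)$. There is $K_2$ with $q(\tan\alpha+K_1e)\le q\,(1+K_2e)$ for $e\le e_0$. Choose $K_3\ge1/e_0$ so that $\exp(K_2Lq^L/K_3)\le2$ for all $L\ge1$. Choose an integer $\ell_0\ge1$ with $3K_1q^{\ell_0}\le1$.

Say that an $r$-dimensional subspace has *precision $L$* if its error is at most $q^L/K_3$. Apply Lem. 4 with $e=q^L/K_3$ and $\ell\le L$. The new error is at most $3K_1q^{L+\ell}/K_3$, so the new subspace has precision $L+\ell-\ell_0$.

By Thm. 3 and Step 3 of its proof, a first stage of constant width, solved to a small tolerance, reaches precision $\ell_0+1$. Then run rounds with $\ell=L$, and shorten the last one so that the total width is at most $m$. Fewer than $r$ features remain unused, and the score ignores them. Each full round doubles $L-\ell_0$, so there are at most $\log_2(m+1)+1$ rounds. The final precision is at least $m/r-O(\log 2m)$.

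The schedule, the coefficients and the tolerances depend only on $(m,r,\alpha,g)$. By induction over the stages, so does a bound $M$ on the optimal stage values, as long as the earlier stages meet their tolerances. Where the current basis $U$ is undefined, we give the stage the score $-\infty$. Lem. 3 then merges all stages into one score of window $1$. The final subspace is spanned by linear combinations of the features, with coefficients determined by their covariances, so it is a valid read-out.

The error is at most $(2m)^Kq^{m/r}$. If $m$ is smaller than the width of the first stage, the same bound holds after enlarging $K$, since $d\le1$. The inequality $\varepsilon_{m,k}\le\varepsilon_{m,1}$ holds because a principle may ignore the higher lags. ∎
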